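\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spec}{spec}

\begin{document}

\title{Dimension-Free Lattice Sampling of the Segal-Bargmann Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how stably a function can be recovered from the values of its Segal-Bargmann transform on a typical lattice in $\C^n$ when $n$ is large. For a Haar-random lattice with $\rho>1$ points per degree of freedom, the optimal sampling constants converge in probability to $(\sqrt\rho-1)^2$ and $(\sqrt\rho+1)^2$. Equivalently, at every density above the critical one, most lattices carry a Gaussian Gabor frame whose condition number is bounded independently of the dimension. The published criterion for typical lattices requires a density exponential in $n$, and product lattices of bounded density have exponentially large condition numbers. The proof combines Rogers' mean value formula with a random squeezing of the Gaussian window, which is analyzed in a second Fock space. As an application, we obtain an encoder for Segal-Bargmann neural operators whose oversampling factor and stability constants do not depend on the spatial dimension.
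\end{abstract}
\maketitle

\section{Introduction}
Let $\mathcal L$ be a differential operator on $\R^n$, linear or not, and let $\mathcal G:f\mapsto u$ be the solution operator of $\mathcal Lu=f$. The neural operator of Xu, Castrill\'on-Cand\'as, Kon and Bai \cite{XCKB} encodes $f$ by values of its Segal-Bargmann transform $\mathcal B_af$ at complex probes, with the aim of obtaining error bounds independent of $n$. If the probes lie on a lattice $\Lambda\subset\C^n$, the encoder is governed by the best constants in
\begin{equation}\label{frame}
A_\Lambda\|f\|_{L^2}^2\leqslant\sum_{\lambda\in\Lambda}|\mathcal B_af(\lambda)|^2e^{-a|\lambda|^2}\leqslant B_\Lambda\|f\|_{L^2}^2,\qquad f\in L^2(\R^n).
\end{equation}
The density $\rho=(\pi/a)^n/\operatorname{vol}(\C^n/\Lambda)$ is the number of probes per degree of freedom, and $A_\Lambda>0$ requires $\rho>1$.
\medskip

{\bf Question}: Can the density $\rho$ and the condition number $B_\Lambda/A_\Lambda$ both stay bounded as $n\to\infty$? If so, must the lattice be specially designed, and what are the constants?
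\medskip

In \cite[Theorem 5.3]{XCKB}, inequality \eqref{frame} is taken from Seip's sampling theorem, and the error bound depends on its constants. Seip's theorem concerns one complex variable. Its tensor powers have exponentially large condition numbers, see \S4.1. For almost every lattice, Luef and Wang \cite{LW} prove that $A_\Lambda>0$ once $\rho>n^n/n!$, which is about $e^n$. In both cases the encoder has an exponential cost in the dimension.

In this article, we answer the question for a lattice drawn from the invariant probability measure on all lattices of density $\rho\geqslant1$.

(a) Theorem \ref{main} says that for large $n$, with probability at least $1-e^{-(\log n)^3}$,
\[
(\sqrt\rho-1)^2-\rho n^{-1/11}\leqslant A_\Lambda\leqslant B_\Lambda\leqslant(\sqrt\rho+1)^2+\rho n^{-1/11}.
\]
Thus any fixed $\rho>1$ suffices, and no design is needed.

(b) These constants are exact. By Theorem \ref{limit}, for fixed $\rho>1$,
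\[
\frac{B_\Lambda}{A_\Lambda}\longrightarrow\varkappa:=\left(\frac{\sqrt\rho+1}{\sqrt\rho-1}\right)^2\quad\text{in probability.}
\]

(c) Theorem \ref{pde} gives the consequence for PDEs. The lattice points in one ball encode all inputs simultaneously. The error is the Hermite truncation error plus the error in the data, up to factors that depend only on $\rho$.
\medskip

The difficulty in (a) is to exclude every outlying point of the spectrum of an infinite matrix that depends on only $O(n^2)$ random parameters. The trace method requires moments of order much larger than $n\log n$, whereas Rogers' formula handles fewer than $2n$ lattice vectors. We use that formula only for a rough estimate with matrix coefficients. We then squeeze the Gaussian window by a random symmetric matrix, which does not change the law of the problem. The Wiener chaos of this matrix is a second Fock space. On it, the synthesis operator is close to an isometry plus an operator of norm at most $\rho^{-1/2}$. The lattice-dependent errors in this description are small enough to absorb the loss in the rough estimate, and they remain small when we pass from $n$ particles to $n^{11/10}$ particles. This supplies the missing moments.

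This article is organized as follows. In \S2, we review earlier work. In \S3, we fix notation and state the known results that we use. In \S4, we describe the encoding problem and the algorithm. In \S5, we prove the main theorems. The Appendix contains the proofs that use Rogers' formula.

\section{Related Work in Lattice Sampling}
\subsection{Gaussian Gabor frames}
Inequality \eqref{frame} with $A_\Lambda>0$ says that the time-frequency shifts of a Gaussian along a lattice form a frame. For $n=1$, this holds exactly when $\rho>1$, by Lyubarskii, Seip and Wallst\'en \cite{Lyu,Seip,SW}. For $n>1$, density alone does not decide the question. Families of frames and counterexamples are given in \cite{PR,GL,RUZ}, and the criterion $\rho>n^n/n!$ for almost every lattice is \cite[Theorem 1.1]{LW}. Taking absolute values in Janssen's formula \eqref{janssen} and averaging gives well-conditioned frames for most lattices, but only when $\rho\gg2^n$. Faulhuber and Strohmer \cite{FS} discuss the optimization of the condition number over lattices. We know of no published bound that is uniform in $n$ at bounded density.

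\subsection{Sampling without lattice structure}
Independent Christoffel samples, as used in \cite{XCKB}, give stable least squares on a finite-dimensional space with logarithmic oversampling \cite{CM}. Batson, Spielman and Srivastava \cite{BSS} reach the condition number $\varkappa$ at oversampling $\rho$ by choosing points and weights for the given finite-dimensional space. Here the same number is reached by an equally weighted lattice on all of $L^2(\R^n)$.

\subsection{Random matrices and the origin of the tools}
The numbers $(\sqrt\rho\pm1)^2$ are the edges of the Marchenko--Pastur law \cite{MP}. For matrices with independent entries, convergence of the extreme eigenvalues to these edges is the Bai--Yin theorem \cite{BY}; see \cite{HT} for operator coefficients. Splitting an operator into creation and annihilation parts is standard in free probability, see \cite{HP,NS}. Our use of a large particle number follows the idea of the spectral algorithms for tensor PCA in \cite{Has,WEM}. In the Appendix, we use minimal-span bases from the theory of trellises \cite{KS} and Wall's correspondence between subspaces and isometries \cite{Wall}.

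\section{The Segal-Bargmann Transform and Random Lattices}
\begin{definition}
The Bargmann-Fock space $\F_a^2(\C^n)$ consists of the entire functions that are square integrable for $(a/\pi)^ne^{-a|z|^2}dz$. The Segal-Bargmann transform is the unitary map $\mathcal B_a:L^2(\R^n)\to\F_a^2(\C^n)$,
\[
\mathcal B_af(z)=\Big(\frac{2a}\pi\Big)^{n/4}\int_{\R^n}e^{-\frac a2z\cdot z-a|x|^2+2az\cdot x}f(x)\,dx.
\]
\end{definition}

A dilation reduces everything to $a=1$, which we assume from now on. We write $\F=\F_1^2(\C^n)$ and $dm=\pi^{-n}dz$. The monomials $e_\beta(w)=w^\beta/\sqrt{\beta!}$ form an orthonormal basis, and inner products are linear in the first variable. The unitary Weyl operators
\[
W_zF(w)=e^{w\cdot\bar z-|z|^2/2}F(w-z)
\]
satisfy $W_xW_y=\omega(x,y)W_{x+y}$ with $\omega(x,y)=e^{-i\operatorname{Im}(x\cdot\bar y)}$, and $\langle F,W_z1\rangle=e^{-|z|^2/2}F(z)$. Put $\phi_{\beta\gamma}(z)=\langle e_\beta,W_ze_\gamma\rangle$. Since the $e_\beta$ have real coefficients,
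\begin{equation}\label{kernel}
\omega(x,y)\phi_{\beta\gamma}(y-x)=\langle W_xe_\beta,W_ye_\gamma\rangle=\langle W_{\bar y}e_\gamma,W_{\bar x}e_\beta\rangle.
\end{equation}

\begin{definition}
Let $\Gamma\subset\C^n$ be a lattice of density $\alpha=1/m(\C^n/\Gamma)$. Its adjoint lattice is $\Gamma^\circ=\{\mu:\operatorname{Im}(\mu\cdot\bar\lambda)\in\pi\Z\text{ for all }\lambda\in\Gamma\}$, of density $1/\alpha$. For a polynomial or Gaussian window $g\in\F$, the synthesis operator $U_g:\ell^2(\Gamma)\to\F$ is given by $U_g\delta_\lambda=W_\lambda g$. We write $U_\beta=U_{e_\beta}$, and call $G_\Gamma=U_0^*U_0$ the Gram operator. A random lattice of density $\alpha$ has the $SL(2n,\R)$-invariant probability law on lattices of that density.
\end{definition}

If $\Gamma$ is a random lattice, so are $\bar\Gamma$ and $\Gamma^\circ$. On the $\ell^2$ space of a lattice, the unitaries $\tilde W_\mu v(x)=\omega(x,\mu)v(x+\mu)$ obey the same multiplication rule as the $W_\mu$. Identifying $\delta_x\in\ell^2(\Gamma)$ with $\delta_{\bar x}\in\ell^2(\bar\Gamma)$, we get from \eqref{kernel}
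\begin{equation}\label{gram}
U_\beta^*U_\gamma=\sum_{\mu\in\bar\Gamma}\phi_{\beta\gamma}(\mu)\tilde W_\mu.
\end{equation}
We use the following standard facts.

{\it Orthogonality} \cite[Chapter 1]{Fol}. The maps $F\mapsto\langle F,W_{(\cdot)}e_\beta\rangle$ are isometries from $\F$ into $L^2(dm)$ with mutually orthogonal ranges. In particular, the $\phi_{\beta\gamma}$ are orthonormal in $L^2(dm)$.

{\it Janssen's formula and duality} \cite{Jan,RS,JL}. For $\Gamma$ of density $\alpha$ and $\Lambda$ of density $\rho$,
\begin{gather}
U_\beta U_\gamma^*=\alpha\sum_{\mu\in\Gamma^\circ}\phi_{\beta\gamma}(\mu)W_\mu,\label{janssen}\\
A_\Lambda=\rho\min\spec G_{\Lambda^\circ},\qquad B_\Lambda=\rho\max\spec G_{\Lambda^\circ}.\label{duality}
\end{gather}

{\it Squeezing} \cite[Chapter 4]{Fol}. Let $S$ be complex symmetric with $\|S\|<1$, and let $g(w)=e^{w^TSw/2}$. Then $\|g\|^2=\det(I-S^*S)^{-1/2}$. There are a real symplectic map $T$ and a unitary $\mathcal M$ with $\mathcal M1=g/\|g\|$ and $\mathcal MW_z\mathcal M^*=W_{Tz}$. Hence
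\begin{equation}\label{squeeze}
\|g\|^{-2}U_g^*U_g\ \text{ is unitarily equivalent to }\ G_{T^{-1}\Gamma}.
\end{equation}

{\it The Siegel--Rogers formula} \cite{Sie,Rog}. For a random lattice of density $\alpha$, $1\leqslant r<2n$, and integrable $\varphi$,
\begin{equation}\label{rogers}
\E\sum_{\substack{y_1,\dots,y_r\in\Gamma\\ \text{independent over }\R}}\varphi(y_1,\dots,y_r)=\alpha^r\int_{(\C^n)^r}\varphi\,dm.
\end{equation}

\section{Neural PDEs and the Lattice Algorithm}
\subsection{The Problem Setting and the Instability of Product Lattices}
We assume that $\mathcal G$ is Lipschitz from $L^2(\R^n)$ to a Banach space $\mathcal Y$. For a sufficiently smoothing operator, one may take $\mathcal Y=L^\infty(\R^n)$. For the equation $-\Delta u+u+u^3=f$ studied in \cite{XCKB}, testing against the difference of two solutions gives Lipschitz constant $1$ into $H^1(\R^n)$ in every dimension. The latent space is $\mathcal V_M=\mathcal B_1^{-1}\operatorname{span}\{e_\beta:|\beta|\leqslant M\}$, with orthogonal projection $\Pi_M$.

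The obvious probes form a product $\Lambda_1\times\dots\times\Lambda_n$ of planar lattices. If this product has density $\rho$ and $A_\Lambda>0$, each factor has density in $(1,\rho]$. By Minkowski's theorem, $\Lambda_j^\circ$ contains $\mu\neq0$ with $|\mu|^2\leqslant4\rho$. The corresponding $2\times2$ Gram matrix has eigenvalues $1\pm e^{-|\mu|^2/2}$. The sampling constants multiply over the factors, so \eqref{duality} gives
\[
B_\Lambda/A_\Lambda\geqslant(1+2e^{-2\rho})^n.
\]

\subsection{The Algorithm}
Fix $\rho>1$ and a degree $M\geqslant1$.

{\it Step 1: Complex Grid.} Draw one random lattice $\Lambda$ of density $\rho$, and retain
\[
\Lambda(M)=\big\{\lambda\in\Lambda:|\lambda|\leqslant R\big\},\qquad R=\sqrt{M+n}+\sqrt{\log(2\varkappa)}.
\]

{\it Step 2: Encoder.} Record $y_\lambda=e^{-|\lambda|^2/2}\mathcal B_1f(\lambda)+\eta_\lambda$ for $\lambda\in\Lambda(M)$. The errors $\eta_\lambda$ are arbitrary, and include any quadrature error from a real grid.

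{\it Step 3: Latent Representation.} Let $\hat f$ minimize $\sum_{\lambda\in\Lambda(M)}|e^{-|\lambda|^2/2}\mathcal B_1h(\lambda)-y_\lambda|^2$ over $h\in\mathcal V_M$. For a real equation, take its real part, which does not increase the error.

{\it Step 4: Neural Operator.} Output $\hat u=\mathcal G_{NO}(\hat f)$, where $\mathcal G_{NO}$ approximates $\mathcal G$ on $\mathcal V_M$. Put $\epsilon_{NO}=\|\mathcal G(\hat f)-\hat u\|_{\mathcal Y}$.

\section{Sharp Sampling Constants and Independence of the Dimension}
Throughout this section and the Appendix, $n$ is large and
\[
t=\lceil\log n\rceil^4,\qquad D=4t.
\]
Unless the density is declared fixed, all asymptotic estimates are uniform in it. Note that $t^{O(t)}=n^{o(t)}$.

\subsection{Preliminary Estimates}
Below, $V_\mu$ denotes either $W_\mu$ or $\tilde W_\mu$.

\begin{lemma}\label{trace}
Let $\phi$ be a matrix-valued function on a lattice $\Gamma$, with Gaussian decay and $\phi(-\mu)=\phi(\mu)^*$. Put $X=\sum_\mu V_\mu\otimes\phi(\mu)$, write $X^p=\sum_\mu V_\mu\otimes\phi_p(\mu)$ by expanding the product, and set $\tau_p=\Tr\phi_p(0)$. Then $\tau_{2p}=\sum_\mu\|\phi_p(\mu)\|_{HS}^2$, and
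\[
\|X\|\leqslant\big(\mathcal N(\Gamma)\,\tau_{2p}\big)^{1/(2p)}+e^{-n^4/p}\sum_\mu e^{|\mu|}\|\phi(\mu)\|,\qquad\mathcal N(\Gamma):=\#\{\mu\in\Gamma:|\mu|\leqslant n^4\}.
\]
\end{lemma}
\begin{proof}
The identity follows from $\phi_p(-\mu)=\phi_p(\mu)^*$. Since $X$ is self-adjoint, $\|X\|^p\leqslant\sum_\mu\|\phi_p(\mu)\|$. Apply Cauchy-Schwarz to the terms with $|\mu|\leqslant n^4$. The other terms sum to at most $e^{-n^4}(\sum_\mu e^{|\mu|}\|\phi(\mu)\|)^p$. Now take $p$-th roots.
\end{proof}

For a random lattice of density $\alpha$, \eqref{rogers} gives $\E\mathcal N(\Gamma)\leqslant\max(1,\alpha)n^{8n}$.

Let $\Phi=(\Phi_{\beta\gamma})_{|\beta|,|\gamma|\leqslant D}$ be a self-adjoint block matrix with $N\times N$ blocks. Define
\[
\phi_\Phi(z)=\sum_{\beta,\gamma}\phi_{\beta\gamma}(z)\Phi_{\beta\gamma},\qquad\kappa(\Phi)=\max\Big(\|\Phi\|,\ \Big\|\sum_{\beta,\gamma}\Phi_{\beta\gamma}^*\Phi_{\beta\gamma}\Big\|^{1/2}\Big).
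\]
Then $\phi_\Phi(-z)=\phi_\Phi(z)^*$. Expanding $e^{w\cdot\bar z}(w-z)^\gamma$ shows that $e^{|z|^2/2}\phi_{\beta\gamma}$ is a polynomial in $(z,\bar z)$ of degree at most $2D$, whose coefficients have absolute sum at most $2^D\sqrt{D!}$. There are at most $(n+1)^{2D}$ pairs $(\beta,\gamma)$. Hence the norms of the coefficients of the polynomial $e^{|z|^2/2}\phi_\Phi$ sum to at most $n^{3D}\|\Phi\|$, and
\begin{equation}\label{decay}
\|\phi_\Phi(z)\|\leqslant n^{4D}e^{-2|z|^2/5}\|\Phi\|.
\end{equation}
The following rough estimate is proved in the Appendix.

\begin{proposition}\label{rough}
Let $\Gamma$ be a random lattice of density $\alpha>0$, and let $\Phi$ be deterministic with $N\leqslant n^{2n}$. Then, uniformly in $\Phi$,
\[
\E\Big\|\sum_{\mu\in\Gamma\setminus\{0\}}V_\mu\otimes\phi_\Phi(\mu)\Big\|\leqslant\max(1,\alpha)\,e^{o(t)}\kappa(\Phi).
\]
In particular, $\E\|G_\Gamma\|\leqslant e^{o(t)}$ when $\alpha\leqslant1$.
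\end{proposition}

We will need matrices larger than this proposition allows. The next lemma makes up the difference. Consider the symmetric Fock space $\mathcal S$ over a finite-dimensional Hilbert space. Let $b_j$ be its annihilation operators, and let $P_K$ project onto the states with at most $K$ particles.

\begin{lemma}\label{extrap}
Let $X$ be a polynomial of degree at most $d\geqslant1$ in the $b_j$ and $b_j^*$, whose coefficients are bounded operators on another Hilbert space. If $2d\leqslant r\leqslant K$, then
\[
\|P_KXP_K\|\leqslant(d+1)^3(2d)^d\,(2K/r)^{d/2}\,\|P_rXP_r\|.
\]
\end{lemma}
\begin{proof}
Write $X=\sum_{i+l\leqslant d}X_{il}$ in normal order, where $X_{il}$ has $i$ creation operators to the left of $l$ annihilation operators. For $|\zeta|\leqslant1$, let $J:\mathcal S\to\mathcal S\otimes\mathcal S$ be the isometry induced by $x\mapsto\zeta x\oplus\sqrt{1-|\zeta|^2}\,x$. It preserves the total number of particles, and $(b_j\otimes I)J=\zeta Jb_j$. Therefore $J^*(X\otimes I)J=\sum\bar\zeta^i\zeta^lX_{il}$, and
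\[
\Big\|\sum\bar\zeta^i\zeta^lP_rX_{il}P_r\Big\|\leqslant\|P_rXP_r\|.
\]
Take Fourier coefficients in $\arg\zeta$, and apply Lagrange interpolation at $|\zeta|=0,1/d,\dots,1$. This gives $\|P_rX_{il}P_r\|\leqslant(d+1)(2d)^d\|P_rXP_r\|$.

The operator $X_{il}$ maps $s+l$ particles to $s+i$ particles by
\[
w(s)\operatorname{Sym}(x\otimes I^{\otimes s})\operatorname{Sym},\qquad w(s)=\sqrt{(s+i)!\,(s+l)!}\big/s!,
\]
where $\operatorname{Sym}$ denotes symmetrization and $x$ does not depend on $s$. The norm of $\operatorname{Sym}(x\otimes I^{\otimes s})\operatorname{Sym}$ is nonincreasing in $s$, since each of these operators is a compression of the preceding one tensored with $I$. Put $s_0=\lfloor r/2\rfloor$. The blocks with $s\leqslant s_0$ occur in $P_rX_{il}P_r$. Every other block of $P_KX_{il}P_K$ has $w(s)/w(s_0)\leqslant(2K/r)^{d/2}$. Different blocks have orthogonal domains and ranges, so $\|P_KX_{il}P_K\|\leqslant(2K/r)^{d/2}\|P_rX_{il}P_r\|$. Sum over $i,l$.
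\end{proof}

\subsection{Random Gaussian Windows}
Let $e$ run over the $\nu=\binom n2$ pairs of distinct indices, and put $q_e(w)=w_iw_j$ for $e=\{i,j\}$. Let $Z=(Z_e)$ be independent standard complex Gaussians, independent of the lattice. Let $\mathbf Z$ be the symmetric matrix with these entries and zero diagonal. With $\sigma^2=t/\nu$, define
\[
g_Z=e^{\sigma Z\cdot q},\qquad g_{Z,j}=\frac{(\sigma Z\cdot q)^j}{j!},\qquad\tilde g_Z=e^{-t/2}\sum_{t/2\leqslant j\leqslant2t}g_{Z,j}.
\]
By Gaussian concentration, the event
\[
\mathcal A=\big\{\,\big||Z|^2/\nu-1\big|\leqslant n^{-1/4},\ \|\mathbf Z\|\leqslant n^{3/4}\big\}
\]
has probability at least $1-e^{-cn^{3/2}}$ for an absolute $c>0$.

\begin{lemma}\label{window}
For $Z\in\mathcal A$, both $e^{-t/2}\|g_Z\|$ and $\|\tilde g_Z\|$ equal $1+O(n^{-1/5})$. If $\Gamma$ is a random lattice of density $\alpha\leqslant1$, then also
\[
\E_\Gamma\|U_{\tilde g_Z}-e^{-t/2}U_{g_Z}\|\leqslant e^{-t/15}.
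\]
\end{lemma}
\begin{proof}
For $|\zeta|\leqslant2$, the determinant formula gives
\[
\log\|g_{\zeta Z}\|^2=|\zeta|^2\sigma^2|Z|^2\big(1+O(\sigma^2\|\mathbf Z\|^2)\big)=t|\zeta|^2+O(n^{-1/5}).
\]
Apply Cauchy's formula to $g_{\zeta Z}=\sum\zeta^jg_{Z,j}$, on $|\zeta|^2=2$ for $j>2t$ and on $|\zeta|^2=1/2$ for $j<t/2$. We obtain
\[
e^{-t/2}\sum_{j\notin[t/2,2t]}\|g_{Z,j}\|=O\big(2^{-t}e^{t/2}+2^{t/4}e^{-t/4}\big)=O(e^{-t/14}).
\]
This proves the first assertion. By \eqref{squeeze}, invariance of the lattice law and Proposition \ref{rough}, $\E_\Gamma\|U_{g_{\zeta Z}}\|\leqslant e^{o(t)}\|g_{\zeta Z}\|$. Since $U_g$ is linear in $g$, the same Cauchy estimates give the second assertion.
\end{proof}

Let $\mathcal S$ be the $L^2$ space of the law of $Z$. The operators $b_e=\partial/\partial Z_e$ and $c_e=\partial/\partial\bar Z_e$ are two commuting families of annihilation operators. They identify $\mathcal S$ with the symmetric Fock space over $\C^\nu\oplus\C^\nu$, which is the tensor product of a $b$-factor and a $c$-factor. The range of $P_K$ consists of the polynomials in $(Z,\bar Z)$ of degree at most $K$. Multiplication by $Z_e$ equals $b_e^*+c_e$. Hence multiplication by $\tilde g_Z$, as a map from polynomials in $\mathcal S$ to $\F\otimes\mathcal S$, equals
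\begin{equation}\label{split}
\sum_{t/2\leqslant i+l\leqslant2t}\Psi^{il},\qquad\Psi^{il}=\frac{e^{-t/2}\sigma^{i+l}}{i!\,l!}(q\cdot c)^l(q\cdot b^*)^i.
\end{equation}
The creation part is $\Psi^+=\sum_{t/2\leqslant i\leqslant2t}\Psi^{i0}$, and the annihilation part is $\Psi^-=\sum_{t/2\leqslant l\leqslant2t}\Psi^{0l}$. Each of these maps has the form $\Psi=\sum_{|\beta|\leqslant D}e_\beta\otimes\Psi_\beta$. Define
\[
\col_K(\Psi)^2=\Big\|P_K\sum_\beta\Psi_\beta^*\Psi_\beta P_K\Big\|,\qquad\row_K(\Psi)^2=\Big\|P_K\sum_\beta\Psi_\beta\Psi_\beta^*P_K\Big\|.
\]

\begin{lemma}\label{rowcol}
Let $1\leqslant K\leqslant n^{6/5}$ and $\varepsilon_K=\sigma D\sqrt K$. Then
\begin{equation}\label{isom}
P_K\sum_\beta(\Psi^+_\beta)^*\Psi^+_\beta P_K=P_K+O(n^{-1/5}),\qquad\row_K(\Psi^-)=1+O(n^{-1/5}).
\end{equation}
For $i+l\leqslant2t$,
\begin{equation}\label{mixed}
\col_K(\Psi^{il})\leqslant3\varepsilon_K^l,\qquad\row_K(\Psi^{il})\leqslant3\varepsilon_K^i.
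\end{equation}
\end{lemma}
\begin{proof}
Regard $q_e$ as a multiplication operator. Then $\sum_eq_eq_e^*$ has eigenvalue $\sum_{i<j}\beta_i\beta_j$ on $e_\beta$. For polynomials $F_e$ of degree at most $D-2$, it follows that
\begin{equation}\label{qbound}
\Big\|\sum_eq_eF_e\Big\|^2\leqslant D^2\sum_e\|F_e\|^2.
\end{equation}
In particular, $\|g_{Z,j}\|\leqslant(\sigma D|Z|)^j$ for $j\leqslant2t$.

Let $v=P_Kv$ be a unit vector. Gaussian hypercontractivity \cite[Chapter 5]{Janson} gives $\|v\|_{L^4}\leqslant3^{K/2}$. By H\"older's inequality, for $0\leqslant j\leqslant2t$,
\[
\E\big[1_{\mathcal A^c}\|g_{Z,j}\|^2|v|^2\big]\leqslant e^{-cn^{3/2}/4}\,n^{O(t)}\,3^K\leqslant e^{-n}.
\]
The $g_{Z,j}$ are orthogonal in $\F$, so Lemma \ref{window} yields
\[
\E\big[\|\tilde g_Z\|^2|v|^2\big]=1+O(n^{-1/5}),\qquad e^{-t}\,\E\big[\|g_{Z,j}\|^2|v|^2\big]\leqslant9.
\]
On holomorphic polynomials, $b_e^*$ is multiplication by $Z_e$. Since $\Psi^+$ and $\Psi^{i0}$ act only on the $b$-factor, these two estimates give the first part of \eqref{isom} and $\col_K(\Psi^{i0})\leqslant3$.

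By \eqref{qbound}, and since $\sum_ec_e^*c_e$ counts the $c$-particles, each subsequent factor $\sigma q\cdot c$ has norm at most $\varepsilon_K$. This gives the first part of \eqref{mixed}. Finally, $(\Psi^{il}_\beta)^*$ is $\Psi^{li}_\beta$ with $b$ and $c$ interchanged. This symmetry gives the row estimates.
\end{proof}

\subsection{Convergence of the Sampling Constants}
We are now ready to prove the main result.

\begin{theorem}\label{main}
There is an absolute constant $n_0$ with the following property. Let $n\geqslant n_0$, and let $\Gamma\subset\C^n$ be a random lattice of density $0<\alpha\leqslant1$. With probability at least $1-e^{-(\log n)^3}$,
\begin{equation}\label{edge}
\|G_\Gamma-(1+\alpha)I\|\leqslant2\sqrt\alpha+n^{-1/11}.
\end{equation}
Consequently, for a random lattice $\Lambda$ of density $\rho\geqslant1$, with the same probability,
\[
(\sqrt\rho-1)^2-\rho n^{-1/11}\leqslant A_\Lambda\leqslant B_\Lambda\leqslant(\sqrt\rho+1)^2+\rho n^{-1/11}.
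\]
\end{theorem}
\begin{proof}
The second assertion follows from the first by \eqref{duality}, with $\Gamma=\Lambda^\circ$. To prove \eqref{edge}, put
\[
p=\lceil n^{11/10}\rceil,\qquad K=4tp+2t,\qquad U_\Psi=\sum_\beta U_\beta\otimes\Psi_\beta.
\]

{\it Step 1: Removing the Lattice.} Let $\Psi$ be $\Psi^+$, or a term $\Psi^{il}$ of \eqref{split} with $i\geqslant l\geqslant1$. By \eqref{gram},
\[
X:=U_\Psi^*U_\Psi-I\otimes\sum_\beta\Psi_\beta^*\Psi_\beta=\sum_{\mu\in\bar\Gamma\setminus\{0\}}\tilde W_\mu\otimes\sum_{\beta,\gamma}\phi_{\beta\gamma}(\mu)\Psi_\beta^*\Psi_\gamma.
\]
Thus $P_nXP_n$ is the operator of Proposition \ref{rough} with $\Phi_{\beta\gamma}=P_n\Psi_\beta^*\Psi_\gamma P_n$ and $N\leqslant(2\nu+1)^n\leqslant n^{2n}$. Since $\Psi_\beta P_n=P_{2n}\Psi_\beta P_n$, we have
\[
\|\Phi\|=\Big\|\sum_\beta\Psi_\beta P_n\Psi_\beta^*\Big\|\leqslant\row_{2n}(\Psi)^2,\qquad\Big\|\sum_{\beta,\gamma}\Phi_{\beta\gamma}^*\Phi_{\beta\gamma}\Big\|\leqslant\row_{2n}(\Psi)^2\col_{2n}(\Psi)^2.
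\]
Now $\varepsilon_{2n}=n^{-1/2+o(1)}$. Lemma \ref{rowcol} gives $\kappa(\Phi)=O(t\,\varepsilon_{2n}^{t/2})$ for $\Psi^+$, and $\kappa(\Phi)\leqslant9\varepsilon_{2n}^{i+l}$ for $\Psi^{il}$. In both cases,
\[
\E\|P_nXP_n\|\leqslant n^{-t/4+o(t)}.
\]
The operator $X$ has degree at most $4t$ in the creation and annihilation operators, and $K/n=n^{1/10+o(1)}$. Lemma \ref{extrap} with $r=n$ therefore gives
\begin{equation}\label{tiny}
\E\|P_KXP_K\|\leqslant n^{t/5-t/4+o(t)}=n^{-t/20+o(t)}.
\end{equation}

Next, let $\Psi$ be $\Psi^-$, or a term $\Psi^{il}$ of \eqref{split} with $l>i\geqslant1$. By \eqref{janssen},
\[
X:=U_\Psi U_\Psi^*-\alpha I\otimes\sum_\beta\Psi_\beta\Psi_\beta^*=\alpha\sum_{\mu\in\Gamma^\circ\setminus\{0\}}W_\mu\otimes\sum_{\beta,\gamma}\phi_{\beta\gamma}(\mu)\Psi_\beta\Psi_\gamma^*.
\]
After interchanging $b$ and $c$, the family $(\Psi_\beta^*)$ is one of those just treated. The prefactor $\alpha$ cancels the density $1/\alpha$ of $\Gamma^\circ$ in Proposition \ref{rough}. So \eqref{tiny} holds here as well.

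By Markov's inequality, outside a set of lattices of probability $e^{-t}$, all these $O(t^2)$ operators satisfy $\|P_KXP_K\|\leqslant1/n$. Fix such a lattice in Steps 2 and 3.

{\it Step 2: Test Vectors of Low Degree.} Let $v(Z)$ be an $\ell^2(\Gamma)$-valued polynomial in $(Z,\bar Z)$ of degree at most $4tp$, with $\E_Z\|v\|^2=1$. Each $U_\Psi v$ has degree at most $K$, so $\|U_\Psi v\|^2\leqslant\|P_KU_\Psi U_\Psi^*P_K\|$. Step 1 and Lemma \ref{rowcol} give
\[
\|U_{\Psi^+}v\|=1+O(n^{-1/5}),\qquad\|U_{\Psi^-}v\|\leqslant\sqrt\alpha+O(n^{-1/5}).
\]
For $i,l\geqslant1$, they give $\|U_{\Psi^{il}}v\|\leqslant3\varepsilon_K+n^{-1/2}=n^{-9/20+o(1)}$. By \eqref{split} and the triangle inequality,
\[
\Big|\big(\E_Z\|U_{\tilde g_Z}v(Z)\|^2\big)^{1/2}-1\Big|\leqslant\sqrt\alpha+O(n^{-1/5}).
\]
Put $Y(Z)=U_{\tilde g_Z}^*U_{\tilde g_Z}-(1+\alpha)I$, and let $Y$ also denote multiplication by this polynomial. We have shown that
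\begin{equation}\label{compress}
\|P_{4tp}YP_{4tp}\|\leqslant\theta:=2\sqrt\alpha+Cn^{-1/5}
\end{equation}
for an absolute constant $C$.

{\it Step 3: High Moments.} Since $Y$ has degree at most $4t$, the constant function $\delta_0$ satisfies $Y^p\delta_0=(P_{4tp}YP_{4tp})^p\delta_0$. By \eqref{compress},
\begin{equation}\label{high}
\E_Z\|Y(Z)^p\delta_0\|^2\leqslant\theta^{2p}.
\end{equation}

{\it Step 4: The Operator Norm.} By \eqref{gram}, Lemma \ref{trace} applies to $Y(Z)$, with scalar coefficients and $\tau_{2p}=\|Y(Z)^p\delta_0\|^2$. By \eqref{high} and Markov's inequality, we have $\tau_{2p}\leqslant n^n\theta^{2p}$ and $\mathcal N(\bar\Gamma)\leqslant n^{9n}$, except on a further set of pairs $(\Gamma,Z)$ of probability $2n^{-n}$. For $Z\in\mathcal A$, the last term in Lemma \ref{trace} has $\Gamma$-expectation at most $e^{-n^4/p+O(n)}\leqslant e^{-n^2}$, by \eqref{decay} and \eqref{rogers}. Using also Lemma \ref{window}, we find that with probability at least $1-e^{-t/20}$, the event $\mathcal A$ occurs and
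\[
\|Y(Z)\|\leqslant n^{5n/p}\theta+\frac1n=2\sqrt\alpha+O(n^{-1/10}\log n),\qquad\|U_{\tilde g_Z}-e^{-t/2}U_{g_Z}\|\leqslant\frac1n.
\]
On this event, $\|g_Z\|^{-2}U_{g_Z}^*U_{g_Z}=U_{\tilde g_Z}^*U_{\tilde g_Z}+O(n^{-1/5})$. By \eqref{squeeze}, inequality \eqref{edge} then holds for $T_Z^{-1}\Gamma$, where $T_Z$ is the symplectic map associated with $g_Z$. For each fixed $Z\in\mathcal A$, this lattice has the same law as $\Gamma$. Hence \eqref{edge} fails with probability at most $e^{-t/20}/\mathbb P(\mathcal A)\leqslant e^{-(\log n)^3}$.
\end{proof}

\begin{theorem}\label{limit}
Fix $\rho\geqslant1$, and let $\Lambda\subset\C^n$ be a random lattice of density $\rho$. As $n\to\infty$,
\[
A_\Lambda\to(\sqrt\rho-1)^2,\qquad B_\Lambda\to(\sqrt\rho+1)^2\qquad\text{in probability.}
\]
\end{theorem}
\begin{proof}
Put $\alpha=1/\rho$. By Proposition \ref{mp} in the Appendix, the spectral measure of $G_{\Lambda^\circ}$ at $\delta_0$ converges in probability to a measure with support $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$. So the spectrum meets any given neighborhood of either endpoint with probability tending to one. Combine this with Theorem \ref{main} and \eqref{duality}.
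\end{proof}

\subsection{Solving Partial Differential Equations from Finitely Many Probes}
\begin{theorem}\label{pde}
Fix $\rho>1$, and let $n$ be large in terms of $\rho$. With probability at least $1-e^{-(\log n)^3}$, the algorithm of \S4.2 satisfies
\[
\|\mathcal G(f)-\hat u\|_{\mathcal Y}\leqslant\operatorname{Lip}(\mathcal G)\,\frac{3(\sqrt\rho+1)\|f-\Pi_Mf\|_{L^2}+2\|\eta\|_{\ell^2}}{\sqrt\rho-1}+\epsilon_{NO}
\]
simultaneously for all $M$, $f$ and $\eta$. Its normal equations have condition number at most $4\varkappa$. The number $L=\#\Lambda(M)$ of probes satisfies
\[
\E L\leqslant1+\rho\exp\Big(\frac{n^2}M+2n\sqrt{\frac{\log(2\varkappa)}M}\Big)\dim\mathcal V_M.
\]
\end{theorem}
\begin{proof}
Let $0<s<1$. The Gram matrix of $\Lambda^\circ/\sqrt s$ is the entrywise product of $G_{\Lambda^\circ}$ and a positive semidefinite matrix with unit diagonal. Such a product does not increase the norm, so \eqref{duality} gives $B_{\sqrt s\Lambda}\leqslant s^{-n}B_\Lambda$. Apply this to $F(\cdot/\sqrt s)$, where $F$ is a polynomial of degree at most $M$. With $s=(M+n)/R^2$, we get
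\[
\sum_{\lambda\in\Lambda,\,|\lambda|>R}|F(\lambda)|^2e^{-|\lambda|^2}\leqslant e^{-(1-s)R^2}s^{-(M+n)}B_\Lambda\|F\|^2\leqslant e^{-(R-\sqrt{M+n})^2}B_\Lambda\|F\|^2=\frac{B_\Lambda}{2\varkappa}\|F\|^2.
\]
On the event of Theorem \ref{main}, the probes $\Lambda(M)$ therefore have lower constant at least $(\sqrt\rho-1)^2/3$ on $\mathcal V_M$, and upper constant at most $4(\sqrt\rho+1)^2/3$ on $L^2$. This bounds the condition number. For the least squares solution, it gives
\[
(\sqrt\rho-1)\|\hat f-\Pi_Mf\|\leqslant2(\sqrt\rho+1)\|f-\Pi_Mf\|+2\|\eta\|.
\]
The error bound follows from the triangle inequality. Finally, $\E L=1+\rho R^{2n}/n!$ by \eqref{rogers}, and $\dim\mathcal V_M\geqslant M^n/n!$.
\end{proof}

\begin{remark}
For $M\gg n^2$, the algorithm uses on average $\rho+o(1)$ probes per latent coordinate. The theorem removes the dimension from the oversampling factor and the stability constants. It does not reduce $\dim\mathcal V_M$, which is dictated by the class of inputs. We have not optimized the exponent $1/11$ or the threshold $n_0$, which is very large in this proof.
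\end{remark}

\section{Appendix: Validity of the Rough Estimate and the Limit Law}
\subsection{Moments as sums over sublattices}
Let $2\leqslant k\leqslant n/5$. Let $\mathcal E_k$ be the set of primitive sublattices of $\{x\in\Z^k:\sum x_i=0\}$, including the zero lattice. For $E\in\mathcal E_k$ of rank $r=r(E)$, let $C$ be a $k\times r$ matrix whose columns form a basis of $E$. For a matrix-valued function $\psi$ with Gaussian decay, put
\[
I_E(\psi)=\int_{(\C^n)^r}\psi(z_1)\cdots\psi(z_k)\prod_{i<j}\omega(z_i,z_j)\,dm(y),\qquad z=Cy.
\]
Every tuple in $\Gamma^k$ with sum zero equals $Cy$ for a unique $E$ and a unique linearly independent $y\in\Gamma^{r(E)}$. Hence \eqref{rogers} shows that the moment $\tau_k$ of $\sum_{\mu\in\Gamma}V_\mu\otimes\psi(\mu)$ satisfies
\begin{equation}\label{expansion}
\E\tau_k=\sum_{E\in\mathcal E_k}\alpha^{r(E)}\Tr I_E(\psi).
\end{equation}
Absolute convergence is checked after Lemma \ref{count}.

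Let $Q_{ij}=1_{i\leqslant j}-\frac12$. Then $Q+Q^T=I$, and
\[
\prod_ie^{-|z_i|^2/2}\prod_{i<j}\omega(z_i,z_j)=\exp\Big(-\sum_{i,j}Q_{ij}\,z_i\cdot\bar z_j\Big).
\]
On vectors with sum zero, $x^TQx'=\sum_{i\leqslant j}x_ix'_j$. So $H=C^TQC$ is an integer matrix with positive definite symmetric part, and $h(E):=\det H$ is a positive integer. We set $h(0)=1$. Gaussian integration gives
\begin{equation}\label{gauss}
I_E\big(e^{-|\cdot|^2/2}\big)=h(E)^{-n}.
\end{equation}

\begin{lemma}\label{count}
At most $2^kk!\,h^{4k}$ lattices $E\in\mathcal E_k$ have $h(E)=h$. In particular, $\sum_Eh(E)^{-5k}\leqslant2^{k+1}k!$.
\end{lemma}
\begin{proof}
Put $\Sigma=CH^{-1}C^T$. From $H+H^T=C^TC$ we get $\Sigma^T\Sigma=\Sigma+\Sigma^T$. Thus $O=I-\Sigma$ is orthogonal, and it determines $E=\Z^k\cap\operatorname{Ran}(I-O)$.

Since $E$ is primitive, $C^T\Z^k=\Z^r$. So $J=\{x\in\Z^k:C^Tx\in H\Z^r\}$ has index $h$ in $\Z^k$, and $OJ\subset\Z^k$. It follows that $OJ$ has index $h$ in both $\Z^k$ and $O\Z^k$. By the Hermite normal form, a lattice of rank $k$ has at most $h^{2k}$ sublattices of index $h$. By duality, the same bound holds for superlattices. So there are at most $h^{4k}$ choices of $O\Z^k$, and each determines $O$ up to a signed permutation.
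\end{proof}

Since $\|Q\|\leqslant k$, we have $h(E)\leqslant k^k\det(C^TC)$. The absolute integrals in \eqref{expansion} are bounded by a constant times $\det(C^TC)^{-n}$. As $n\geqslant5k$, their sum is finite by Lemma \ref{count}.

\begin{lemma}\label{trellis}
Put $\mathcal K(x,y)=\omega(x,y)\psi(y-x)$. Suppose that the norm of the integral operator with kernel $\mathcal K$ on $L^2(dm;\C^N)$, and the three numbers
\[
\sup_z\|\psi(z)\|,\qquad\Big\|\int\psi^*\psi\,dm\Big\|^{1/2},\qquad\Big\|\int\psi\psi^*\,dm\Big\|^{1/2},
\]
are all at most $2$. Then $\|I_E(\psi)\|\leqslant2^k$ for every $E\in\mathcal E_k$.
\end{lemma}
\begin{proof}
Put $x_i=z_1+\dots+z_i$, so that $x_0=x_k=0$. The integrand is $\mathcal K(x_0,x_1)\cdots\mathcal K(x_{k-1},x_k)$, where $(x_1,\dots,x_{k-1})=C'y$ for an integer matrix $C'$ of rank $r$.

For a basis $\xi^1,\dots,\xi^r$ of the column space of $C'$, let $s_j$ and $s'_j$ be the first and last nonzero positions of $\xi^j$. Choose a basis minimizing $\sum_j(s'_j-s_j)$. Then the $s_j$ are distinct, and so are the $s'_j$; otherwise one vector could be shortened by subtracting a multiple of another. Write $(\xi^1,\dots,\xi^r)=C'T$. Its minors on the rows $(s_j)$ and on the rows $(s'_j)$ are triangular after reordering. Each equals $\det T$ times a nonzero integer. Hence the Jacobian of the change to this basis satisfies
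\begin{equation}\label{jac}
|\det T|^{2n}\leqslant\prod_j\big|\xi^j_{s_j}\xi^j_{s'_j}\big|^n.
\end{equation}

In the new variables, $x_i=\sum_{j\in J_i}\xi^j_iy_j$ with $J_i=\{j:s_j\leqslant i\leqslant s'_j\}$. The integral, without its Jacobian, is the product $\mathcal T_1\cdots\mathcal T_k$ of the maps
\[
\mathcal T_i:L^2\big((\C^n)^{J_i};\C^N\big)\to L^2\big((\C^n)^{J_{i-1}};\C^N\big),\qquad\mathcal T_iv=\int\mathcal K(x_{i-1},x_i)\,v\ dm(y_{J_i\setminus J_{i-1}}).
\]
Each of $J_i\setminus J_{i-1}$ and $J_{i-1}\setminus J_i$ has at most one element. Fix the common variables. Up to translations and dilations, $\mathcal T_i$ is then an entry of $\mathcal K$, a row, a column, or the whole integral operator. The four hypotheses give
\[
\|\mathcal T_i\|\leqslant2\prod_{j:\,s_j=i}|\xi^j_{s_j}|^{-n}\prod_{j:\,s'_j=i-1}|\xi^j_{s'_j}|^{-n}.
\]
Multiply these bounds and use \eqref{jac}.
\end{proof}

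\subsection{Proof of Proposition \ref{rough}}
Normalize $\kappa(\Phi)=1$, and put $\phi=\phi_\Phi$ and $\bar\alpha=\max(1,\alpha)$. We first remove short vectors. Let $\ell=\lceil20D\log n\rceil$, and define
\[
\chi(z)=e^{-|z|^2}\sum_{j<\ell}\frac{|z|^{2j}}{j!},\qquad\psi=(1-\chi)\phi.
\]
Then $\psi(0)=0$, $\chi\leqslant4^\ell e^{-3|z|^2/4}$, and $0\leqslant1-\chi\leqslant(4/5)^\ell e^{|z|^2/4}$. By \eqref{decay},
\[
\sup\|\psi\|\leqslant n^{4D}(4/5)^\ell\leqslant1,\qquad\int\|\chi\phi\|\,dm\leqslant n^{4D}4^\ell(23/20)^{-n}\leqslant1.
\]
By \eqref{rogers}, the part $\chi\phi$ contributes at most $\alpha$ to the expected norm.

We claim that
\begin{equation}\label{two}
\|I_E(\psi)\|\leqslant\min\big(2^k,\ n^{4\ell k}h(E)^{-n}\big).
\end{equation}
By \eqref{kernel} and orthogonality, the integral operator with kernel $\omega(x,y)\phi(y-x)$ has norm $\|\Phi\|\leqslant1$. By Young's inequality, the operator associated with $\chi\phi$ has norm at most $1$. Moreover,
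\[
\int\psi\psi^*\,dm=\int\psi^*\psi\,dm\leqslant\int\phi^*\phi\,dm=\sum_{\beta,\gamma}\Phi_{\beta\gamma}^*\Phi_{\beta\gamma}\leqslant I.
\]
So Lemma \ref{trellis} gives the first bound in \eqref{two}.

For the second bound, expand $\psi$ into monomials of degree at most $2(D+\ell)$, each multiplied by $e^{-|z|^2/2}$ or $e^{-3|z|^2/2}$. The norms of the coefficients sum to at most $2n^{3D+\ell}$. In each resulting term of $I_E$, the Gaussian has matrix $H_1$, where $H_s=C^T(Q+s\Delta)C$ and $\Delta$ is diagonal with entries in $\{0,1\}$. The symmetric part of $H_s^{-1}$ is positive definite, so
\[
\frac d{ds}\log\det H_s=\Tr(H_s^{-1}C^T\Delta C)\geqslant0,\qquad\text{and hence }\det H_1\geqslant h(E).
\]
The covariances of the $z_i$ are entries of $CH_1^{-1}C^T$. This matrix has norm at most $2$, as one sees by orthonormalizing the columns of $C$ and using $Q+Q^T=I$. By Wick's formula, a monomial has integral zero unless it has the same degree $j$ in $z$ and in $\bar z$. In that case, its integral has modulus at most $2^jj!\,h(E)^{-n}$. Here $j\leqslant(D+\ell)k$, so $2^jj!\leqslant n^{2(D+\ell)k}$. Since $D=o(\ell)$, the second bound in \eqref{two} follows.

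Choose an even $k$ with $n/\sqrt\ell\leqslant k\leqslant2n/\sqrt\ell$. The geometric mean of the two bounds in \eqref{two}, with weight $5k/n$ on the second, gives
\[
\|I_E(\psi)\|\leqslant2^kn^{20\ell k^2/n}h(E)^{-5k}.
\]
By \eqref{expansion} and Lemma \ref{count}, $\E\tau_k\leqslant N\bar\alpha^{k-1}(8k)^kn^{20\ell k^2/n}$. Apply Lemma \ref{trace} with $2p=k$. Use H\"older's inequality for its first term, and \eqref{decay} and \eqref{rogers} for its second. We obtain
\[
\E\Big\|\sum_{\mu\in\Gamma}V_\mu\otimes\psi(\mu)\Big\|\leqslant8k\bar\alpha\,n^{10n/k+20\ell k/n}+\alpha e^{-n^3+O(n)}\leqslant\bar\alpha\,n^{O(\sqrt\ell)}.
\]
Finally, $\sqrt\ell\log n=O((\log n)^{7/2})=o(t)$. \qed

\subsection{The Marchenko--Pastur law}
For $0<\alpha\leqslant1$, the Marchenko--Pastur law with mean $1$ and variance $\alpha$ has support $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$. Its $k$-th moment is $\sum_{\mathcal P}\alpha^{k-|\mathcal P|}$, where $\mathcal P$ runs over the noncrossing partitions of $\{1,\dots,k\}$ and $|\mathcal P|$ is the number of blocks \cite{NS}.

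\begin{proposition}\label{mp}
Fix $0<\alpha\leqslant1$, and let $\Gamma\subset\C^n$ be a random lattice of density $\alpha$. As $n\to\infty$, the spectral measure of $G_\Gamma$ at $\delta_0$ converges weakly in probability to this law.
\end{proposition}
\begin{proof}
The moments of the spectral measure are the numbers $\tau_k$ for $\psi=e^{-|\cdot|^2/2}$, and $\tau_1=1$. For fixed $k\geqslant2$, \eqref{expansion}, \eqref{gauss} and Lemma \ref{count} give $\E\tau_k\to\sum_{h(E)=1}\alpha^{r(E)}$.

For a partition $\mathcal P$, let $E_{\mathcal P}$ consist of the integer vectors with sum zero on each block. Its rank is $k-|\mathcal P|$. We show that $h(E)=1$ exactly when $E=E_{\mathcal P}$ with $\mathcal P$ noncrossing. Denote the coordinate vectors by $\epsilon_i$. If $i<i'$ and $x$ has sum zero, then
\begin{equation}\label{interval}
(\epsilon_i-\epsilon_{i'})^TQx=\sum_{i\leqslant j<i'}x_j.
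\end{equation}

Suppose that $\mathcal P$ is noncrossing. Take the basis of $E_{\mathcal P}$ formed by the $\epsilon_i-\epsilon_{i'}$ with $i<i'$ consecutive in a block. By \eqref{interval}, $H$ is block diagonal, and its blocks are triangular with unit diagonal. So $h(E_{\mathcal P})=1$.

Conversely, suppose that $h(E)=1$. The orthogonal matrix $O$ in Lemma \ref{count} is then integral and fixes $(1,\dots,1)$, so it is a permutation matrix. Thus $E=E_{\mathcal P}$, where $\mathcal P$ is its partition into cycles. The identity $C^TQ(I-O)=C^T$ shows that $x^TQx'=0$ whenever $x,x'\in E$ are supported in different blocks. A crossing $i<j<i'<j'$ would give $(\epsilon_i-\epsilon_{i'})^TQ(\epsilon_j-\epsilon_{j'})=1$ by \eqref{interval}. So $\mathcal P$ is noncrossing.

It remains to control the variance. The expansion of $\E\tau_k^2$ is that of $\E\tau_{2k}$, restricted to those $E$ whose vectors have sum zero on each half of $\{1,\dots,2k\}$. Its limit is the sum over noncrossing partitions with no block meeting both halves, which equals $(\lim\E\tau_k)^2$. Hence every moment converges in probability. The limit law has compact support, so weak convergence in probability follows.
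\end{proof}

\begin{thebibliography}{99}
\bibitem{BY} Z. D. Bai and Y. Q. Yin, Limit of the smallest eigenvalue of a large dimensional sample covariance matrix, \emph{Ann. Probab.} 21 (1993).
\bibitem{BSS} J. Batson, D. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, \emph{SIAM J. Comput.} 41 (2012).
\bibitem{CM} A. Cohen and G. Migliorati, Optimal weighted least-squares methods, \emph{SMAI J. Comput. Math.} 3 (2017).
\bibitem{FS} M. Faulhuber and T. Strohmer, Quantum paving: When sphere packings meet Gabor frames, arXiv:2408.08975.
\bibitem{Fol} G. B. Folland, \emph{Harmonic Analysis in Phase Space}, Princeton University Press, 1989.
\bibitem{GL} K. Gr\"ochenig and Yu. Lyubarskii, Sampling of entire functions of several complex variables on a lattice and multivariate Gabor frames, arXiv:1905.09927.
\bibitem{HP} U. Haagerup and G. Pisier, Bounded linear operators between $C^*$-algebras, \emph{Duke Math. J.} 71 (1993).
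\bibitem{HT} U. Haagerup and S. Thorbj{\o}rnsen, Random matrices and $K$-theory for exact $C^*$-algebras, \emph{Doc. Math.} 4 (1999).
\bibitem{Has} M. B. Hastings, Classical and quantum algorithms for tensor principal component analysis, \emph{Quantum} 4 (2020).
\bibitem{JL} M. S. Jakobsen and J. Lemvig, Density and duality theorems for regular Gabor frames, \emph{J. Funct. Anal.} 270 (2016).
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{Jan} A. J. E. M. Janssen, Duality and biorthogonality for Weyl-Heisenberg frames, \emph{J. Fourier Anal. Appl.} 1 (1995).
\bibitem{KS} F. R. Kschischang and V. Sorokine, On the trellis structure of block codes, \emph{IEEE Trans. Inform. Theory} 41 (1995).
\bibitem{LW} F. Luef and X. Wang, Gaussian Gabor frames, Seshadri constants and generalized Buser--Sarnak invariants, \emph{Geom. Funct. Anal.} 33 (2023); arXiv:2107.04988.
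\bibitem{Lyu} Yu. Lyubarskii, Frames in the Bargmann space of entire functions, \emph{Adv. Soviet Math.} 11 (1992).
\bibitem{MP} V. A. Marchenko and L. A. Pastur, Distribution of eigenvalues for some sets of random matrices, \emph{Mat. Sb.} 72 (1967).
\bibitem{NS} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.
\bibitem{PR} G. E. Pfander and P. Rashkov, Remarks on multivariate Gaussian Gabor frames, arXiv:1008.3517.
\bibitem{Rog} C. A. Rogers, Mean values over the space of lattices, \emph{Acta Math.} 94 (1955).
\bibitem{RUZ} J. L. Romero, A. Ulanovskii and I. Zlotnikov, Sampling in the shift-invariant space generated by the bivariate Gaussian function, arXiv:2306.13619.
\bibitem{RS} A. Ron and Z. Shen, Weyl-Heisenberg frames and Riesz bases in $L_2(\R^d)$, \emph{Duke Math. J.} 89 (1997).
\bibitem{Seip} K. Seip, Density theorems for sampling and interpolation in the Bargmann-Fock space I, \emph{J. Reine Angew. Math.} 429 (1992).
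\bibitem{SW} K. Seip and R. Wallst\'en, Density theorems for sampling and interpolation in the Bargmann-Fock space II, \emph{J. Reine Angew. Math.} 429 (1992).
\bibitem{Sie} C. L. Siegel, A mean value theorem in geometry of numbers, \emph{Ann. of Math.} 46 (1945).
\bibitem{Wall} G. E. Wall, The structure of a unitary factor group, \emph{Publ. Math. IH\'ES} 1 (1959).
\bibitem{WEM} A. S. Wein, A. El Alaoui and C. Moore, The Kikuchi hierarchy and tensor PCA, \emph{Proc. FOCS} (2019).
\bibitem{XCKB} J. Xu, J. Castrill\'on-Cand\'as, M. Kon and Q. Bai, The Segal-Bargmann transform in neural partial differential equations, arXiv preprint, October 2026.
\end{thebibliography}
\end{document}
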